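# Interpolation by neural networks with arbitrary scattered data: crossing the native space barrier

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural networks; Scattered data; Reproducing kernel; Trigonometric polynomials; Mesh ratio

**Abstract.** We study interpolation on the $d$-dimensional torus by feed-forward neural networks (FNNs) $\sum_i c_i\phi(x-x_i)$ centered at the data sites, with no assumption on the separation of the sites. Let $\phi$ be an activation of Sobolev (Matérn) type with native space $H^s$, $s>d/2$. We prove that, for some $\varepsilon>0$, every function of Hölder smoothness $\beta\in(s-\varepsilon,2s)$ is interpolated with uniform error $O(\Delta^\beta)$, where $\Delta$ is the fill distance. When $d\ge2$ and $s>3/2$, such an estimate holds in the $L^p$ scale for some smoothness below $s$ if and only if $p>2$. When $d$ is even, some even continuous activation with positive Fourier coefficients gives uniform convergence for all $C^k$ functions and all dense sequences of sites if and only if $k\ge d/2$.

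## 1. Introduction

The approximation theory of feed-forward neural networks (FNNs) began with the density problem, which asks which functions can be approximated at all (see Cybenko [6]). It then turned to the complexity problem, which asks for the rate (see Barron [3] and Mhaskar and Micchelli [13]). In both problems the hidden units may be placed freely.

With scattered data, the units are dictated by the sites $X=\{x_1,\dots,x_N\}\subset\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, and the network is

$$\sum_{i=1}^N c_i\phi(x-x_i). \tag{1}$$

Lin, Guo, Cao and Xu [11] considered (1) on the circle. They sought error bounds in which the sites enter only through their density, here measured by the fill distance $\Delta=\max_x\operatorname{dist}(x,X)$. They noted that the best network in the native space of $\phi$ is the interpolating network $I_Xf$, and asked whether similar estimates hold outside that space. We study this question for $I_Xf$.

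We do not use Theorems 1 and 3 of [11], which fail as stated. Indeed, for even $n$ the function $\sin(nx/2)$ is orthogonal to all networks with centers $2\pi i/n$, both in $L^2$ and in the native space, while the claimed error bounds tend to zero.

The multivariate estimates known to us outside the native space all depend on the mesh ratio $\rho$, the quotient of $\Delta$ by half the least distance between sites. Brownlee and Light [5] treated surface splines with bounded $\rho$. For kernels with native space $H^s$ and suitable $\beta<s$, the method of Narcowich, Ward and Wendland [14] (see also [17]) gives, on Euclidean domains,

$$\|f-I_Xf\|_2\le C\Delta^\beta\rho^{\,s-\beta}\|f\|_{H^\beta}. \tag{2}$$

Hangelbroek, Narcowich and Ward [10], building on Matveev [12], bounded the Lebesgue constants of certain Sobolev kernels when $\rho$ is bounded. Recently, Ehring, Vogel and Haasdonk [8] proved $L^2$ convergence for continuous targets, again for bounded $\rho$.

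Much less is known for arbitrary sites. For univariate splines of degree $2m-1$, work of Shadrin [16] and Volkov [19] gives convergence for $C^{m-1}$ targets. In several variables, Yakowitz and Szidarovszky [21] claimed convergence for all continuous targets. Vazquez and Bect [18] found a gap in that argument and asked which functions are recovered along all sequences of sites.

Our main result (Theorem 2) removes the mesh ratio in a range of smoothness that extends below the native space. For every $d$ and every activation of Sobolev type of order $s>d/2$, in the sense of (3) below, there is $\varepsilon>0$ such that

$$\|f-I_Xf\|_\infty\le C\Delta^\beta\|f\|_{C^\beta},\qquad s-\varepsilon<\beta<2s,$$

for all finite nonempty sets $X$. We also prove three complements.

- For these activations, if $d\ge2$ and $s>3/2$, a corresponding $L^p$ estimate holds for some $\beta<s$ exactly when $p>2$ (Corollary 1). In the same cases, the power of $\rho$ in the periodic version of (2) cannot be lowered (Remark 2).
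- For these activations, convergence fails for some $f\in C^\beta$ whenever $0\le\beta<s-1$ (Remark 3). The best value of $\varepsilon$ is not determined here.
- Among all even continuous activations with positive Fourier coefficients, and for even $d$, the least number of continuous derivatives that can guarantee convergence is $d/2$ (Corollary 2).

We first estimate the interpolation error for trigonometric polynomials. An energy estimate alone yields the exponent $s$. To improve it, we use the fact that the error functional at a point, apart from its mass at that point, is carried by the zero set of its own potential. A stopping time argument turns this fact into a power saving. Summing over dyadic frequencies then gives the main result. The last section constructs the examples of divergence.

## 2. Interpolation of trigonometric polynomials by FNNs

We call $\phi(x)=\sum_{k\in\mathbb Z^d}\hat\phi_ke^{ik\cdot x}$ *admissible* if $\hat\phi_k=\hat\phi_{-k}>0$ and $\sum\hat\phi_k<\infty$. Its native space $\mathcal H_\phi$ has the norm $\|f\|_\phi^2=\sum|\hat f_k|^2/\hat\phi_k$, and $\langle f,\phi(\cdot-x)\rangle_\phi=f(x)$. For continuous $f$, exactly one network (1), denoted by $I_Xf$, agrees with $f$ on $X$. On $\mathcal H_\phi$ the operator $I_X$ is an orthogonal projection [20].

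We write $\|\cdot\|$ for the uniform norm, $\mathcal T_n$ for the trigonometric polynomials with frequencies $|k|\le n$, and $\langle y\rangle=(1+|y|^2)^{1/2}$.

An activation is *of Sobolev type of order $s>d/2$* if $\hat\phi_k=1/q(k)$, where $q\in C^\infty(\mathbb R^d)$ is even and

$$q(\xi)\ge c\langle\xi\rangle^{2s},\qquad |\partial^\alpha q(\xi)|\le C_\alpha\langle\xi\rangle^{2s-|\alpha|}\quad\text{for all }\alpha. \tag{3}$$

Then $\mathcal H_\phi=H^s(\mathbb T^d)$. The periodic Matérn function corresponds to $q(\xi)=\langle\xi\rangle^{2s}$. Throughout this section $\phi$ is of Sobolev type.

Fix $X$ and a point $a\notin X$, and put

$$u=(2\pi)^{-d}\big(\phi(\cdot-a)-I_X\phi(\cdot-a)\big),\qquad \nu=q(D)u.$$

Then $\nu$ is $\delta_a$ plus a measure on $X$. Since $I_X$ is an orthogonal projection, $u(a)>0$ and

$$f(a)-I_Xf(a)=\int_{\mathbb T^d}f\,d\nu,\qquad f\in\mathcal H_\phi. \tag{4}$$

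Regard $u$ and $\nu$ as periodic objects on $\mathbb R^d$, and let $A=a+2\pi\mathbb Z^d$. As $u$ vanishes on $X$,

$$u\,\nu=u(a)\sum_{x\in A}\delta_x. \tag{5}$$

Let $L\in(0,2\pi]$ be a length to be chosen in Lemma 5, and set

$$M=L^{s+d/2}u(a)^{1/2},\qquad \mathfrak m=|u|\,dx+M\sum_{x\in A}\delta_x,\qquad w(y)=\langle y\rangle^{-d-2s}.$$

All cubes below are half-open and have side at most $L$. For a cube $Q$ with center $x_Q$ and side $\ell=\ell_Q$, define

$$t_Q=\ell^{-d}\int_{\mathbb R^d} w\Big(\frac{x-x_Q}{\ell}\Big)\,d\mathfrak m(x).$$

We also use the rescaled objects

$$U(y)=u(x_Q+\ell y),\qquad q_\ell(\xi)=\ell^{2s}q(\xi/\ell),\qquad \mu=q_\ell(D)U=\ell^{2s}\nu(x_Q+\ell\,\cdot).$$

In Lemmas 1–4, all constants depend only on $d$, an upper bound for $s$, and finitely many of the constants in (3). In particular, they do not degenerate as $s\downarrow d/2$.

The first lemma is a Caccioppoli inequality with a tail term, of a kind familiar from nonlocal equations (see [7]).

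**Lemma 1.** *For every cube $Q$,*

$$\|wU\|_{H^s(\mathbb R^d)}+\|w\mu\|_{H^{-s}(\mathbb R^d)}\le Ct_Q.$$

**Proof.** Fix a smooth even function $\zeta$ with $0\le\zeta\le1$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. We first show that

$$|(\zeta q_\ell)^\vee(y)|\le Cw(y),\qquad 0<\ell\le2\pi. \tag{6}$$

Let $J\ge0$ be the least integer with $2^{-J}\le\ell$. Split $\zeta$ into the pieces $\zeta(2^j\xi)-\zeta(2^{j+1}\xi)$, $0\le j<J$, and $\zeta(2^J\xi)$. On the support of the $j$th piece, $0\le j\le J$, we have $|\partial^\alpha q_\ell|\le C2^{-j(2s-|\alpha|)}$. Fix an integer $K>d+2s+1$. The $j$th piece contributes at most $C2^{-j(d+2s)}\langle2^{-j}y\rangle^{-K}$, and summation gives (6).

Put $b=(1-\zeta)q_\ell+\zeta$. This symbol satisfies (3) uniformly in $\ell$, and by (6),

$$\mu=b(D)U+k_0*U,\qquad |k_0|\le Cw.$$

Next we claim that

$$w\,b(D)\,w^{-1}=b(D)+S,\qquad \|S\|_{H^s\to H^{1-s}}\le C. \tag{7}$$

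If $k$ is the convolution kernel of $b(D)$, the operator on the left has kernel $k(z)w(y+z)/w(y)$, where $z=x-y$. Taylor's formula gives

$$\frac{w(y+z)}{w(y)}=1+\sum_{0<|\alpha|<K}g_\alpha(y)z^\alpha+\sum_{|\alpha|=K}r_\alpha(y,z)z^\alpha.$$

Here the $g_\alpha$ are bounded together with all their derivatives, and $|r_\alpha|+|\nabla_zr_\alpha|\le C\langle z\rangle^{d+2s}$.

The terms of the first sum give the operators $V\mapsto i^{|\alpha|}(\partial^\alpha b)(D)(g_\alpha V)$, which map $H^s$ to $H^{1-s}$. For $|\alpha|=K$, the function $z^\alpha k(z)$ is $C^1$ and decays rapidly together with its gradient. By Schur's test, the terms of the second sum therefore map $L^2$ to $H^1$. This proves (7).

Let $V=wU$. Then $V\in H^s$, $\|V\|_1\le t_Q$, and

$$w\mu=b(D)V+SV+w\,(k_0*U). \tag{8}$$

Since $w(x)w(x-y)\le Cw(y)\big(w(x)+w(x-y)\big)$, the last term has $L^2$ and $L^\infty$ norms at most $C\|V\|_1$. By (5) and $\ell\le L$,

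$$\int w^2U\,d\mu=\ell^{2s-d}u(a)\sum_{x\in A}w\Big(\frac{x-x_Q}{\ell}\Big)^2\le t_Q^2. \tag{9}$$

Pairing (8) with $V$ now yields

$$\|V\|_{H^s}^2\le Ct_Q^2+C\|V\|_{H^s}\|V\|_{H^{s-1}}.$$

Splitting the frequencies at $R$ shows that $\|V\|_{H^{s-1}}\le R^{-1}\|V\|_{H^s}+C_R\|V\|_1$. Taking $R$ large gives $\|V\|_{H^s}\le Ct_Q$. The bound for $w\mu$ follows from (8). $\square$

Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi=1$ on $[-2,2]^d$. By Lemma 1,

$$\|\chi U\|_{H^s}+\|\chi\mu\|_{H^{-s}}\le Ct_Q. \tag{10}$$

Let $\psi\ge0$ be smooth and even, with integral $1$ and support in $|y|\le1/2$. Write $\psi_h=h^{-d}\psi(\cdot/h)$ and $\nu_h=\psi_h*\nu$.

The next lemma shows that $\nu_h$ is smaller than the energy bound predicts on the set where $u$ is not small. It uses a commutator estimate of Friedrichs type [9].

**Lemma 2.** *If $0<h\le\ell=\ell_Q$, then*

$$\Big(\frac1{|Q|}\int_Q|\nu_h|^2\Big)^{1/2}\le C(\ell h)^{-s}t_Q, \tag{11}$$

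$$\frac1{|Q|}\int_Q|u\,\nu_h|\le C(h/\ell)^{1/2}(\ell h)^{-s}t_Q^2. \tag{12}$$

**Proof.** Put $\tau=h/\ell$, $V=\chi U$ and $\mu'=\chi\mu$. For $y\in[-\frac12,\frac12]^d$,

$$\nu_h(x_Q+\ell y)=\ell^{-2s}(\psi_\tau*\mu')(y).$$

Since $\|\psi_\tau*\mu'\|_2\le C\tau^{-s}\|\mu'\|_{H^{-s}}$, estimate (11) follows from (10).

For (12) we must show that $\|V(\psi_\tau*\mu')\|_1\le C\tau^{1/2-s}t_Q^2$. The measure $V\mu'$ is positive and has mass at most $Ct_Q^2$ by (9). As $s>1/2$, it suffices to bound

$$\Gamma=V(\psi_\tau*\mu')-\psi_\tau*(V\mu').$$

For measurable $g$ with $|g|\le1$, we have $\int g\Gamma=\int GV\,d\mu'$, where

$$GV(z)=\int g(y)\psi_\tau(y-z)\big(V(y)-V(z)\big)\,dy.$$

The linear operator $G$ has norm at most $2$ on $L^2$.

Let $K=\lceil s\rceil$, and differentiate $GV$ at most $K$ times. If every derivative falls on $\psi_\tau$, the inequality $\|V(\cdot+y)-V\|_2\le|y|\,\|\nabla V\|_2$ gains a factor $\tau$. Otherwise at most $K-1$ derivatives fall on $\psi_\tau$. Thus $G$ has norm at most $C\tau^{1-K}$ on $H^K$.

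By interpolation, its norm on $H^s$ is at most $C\tau^{s/K-s}\le C\tau^{1/2-s}$. Together with (10), this gives $\|\Gamma\|_1\le C\tau^{1/2-s}t_Q^2$. $\square$

It remains to treat the set where $u$ is small. We show that, on passing to smaller cubes, either $t_Q$ decays faster than $\ell_Q^s$, or a fixed portion of the volume can be discarded. This alternative is modeled on Bourgain's proof of the dimension drop for harmonic measure [4]. No maximum principle is needed here.

**Lemma 3.** *There are $\eta,\kappa\in(0,1)$ such that every cube $Q$ has a family $\mathcal C(Q)$ of disjoint proper dyadic subcubes with the following properties:*

(i) *$\mathcal C(Q)$ covers $\{x\in Q:|u(x)|<\eta t_Q\}$;*

(ii) *$t_{Q'}\ge\eta t_Q$ for all $Q'\in\mathcal C(Q)$;*

(iii) *$\sum_{Q'\in\mathcal C(Q)}\Psi(Q')\le\Psi(Q)$, where $\Psi(Q)=|Q|\big(t_Q\ell_Q^{-3s/2}\big)^\kappa$.*

**Proof.** Pass to the variable $y=(x-x_Q)/\ell_Q$, and divide $U$ and $\mathfrak m$ by $t_Q$. Thus $Q$ is the unit cube, $t_Q=1$, and $\|\chi U\|_{H^s}\le C$. We keep the letter $A$ for the rescaled set, which meets $Q$ in at most one point.

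Put $F=|U|$ and $\bar F=\int_QF$. Let $h_0$ be a small power of $2$, to be fixed in the first case.

*Case 1: $\bar F\le h_0^{d+2s}$.* Let $\mathcal C(Q)$ consist of all dyadic subcubes of side $h_0$, so that (i) holds. For such a cube $Q'$ with center $y'$, put

$$\delta(Q')=h_0+\operatorname{dist}(y',\partial Q\cup A).$$

The weight defining $t_{Q'}$ is

$$h_0^{-d}w\big((y-y')/h_0\big)=h_0^{2s}\big(h_0^2+|y-y'|^2\big)^{-(d+2s)/2}.$$

It lies between $ch_0^{2s}w(y)$ and $h_0^{-d}$ everywhere. If $y\notin Q$ or $y\in A$, it is at most $Ch_0^{2s}\delta(Q')^{-d-2s}w(y)$. Using the bound on $\bar F$ for the integral of $F$ over $Q$, we obtain

$$ch_0^{2s}\le t_{Q'}\le Ch_0^{2s}\delta(Q')^{-d-2s}.$$

The lower bound gives (ii). Moreover, $\sum|Q'|\delta(Q')^{-1/2}\le C$, uniformly in $h_0$. With $\kappa_0=1/(2d+4s)$, it follows that

$$\sum|Q'|\big(t_{Q'}h_0^{-3s/2}\big)^{\kappa_0}\le Ch_0^{s\kappa_0/2}.$$

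Fix $h_0$ so that the right side is at most $1$. Jensen's inequality then gives (iii) for every $0<\kappa\le\kappa_0$.

*Case 2: $\bar F>h_0^{d+2s}$.* Constants may now depend on $h_0$. Let $F_j$ be obtained by averaging $F$ over the dyadic subcubes of side $2^{-j}$. Since $\|\chi U\|_{H^{1/2}}\le C$,

$$\|F\|_{L^2(Q)}\le C,\qquad \|F-F_j\|_{L^1(Q)}\le C2^{-j/2}.$$

For $\theta\in[\bar F/4,\bar F/2]$, consider the maximal dyadic subcubes on which the mean of $F$ is at most $\theta$. They are proper subcubes of $Q$. Let $v_j(\theta)$ be the total volume of those with side $2^{-j}$. On these cubes $F_j\le\theta<F_{j-1}$, so

$$\int_{\bar F/4}^{\bar F/2}v_j(\theta)\,d\theta\le\|F_j-F_{j-1}\|_{L^1(Q)}\le C2^{-j/2}.$$

Hence some $\theta$ satisfies $\sum_{j\ge1}2^{j/4}v_j(\theta)\le C_1$. Let $\mathcal C(Q)$ be the corresponding family, and write $v_j=v_j(\theta)$.

By continuity, this family covers $\{F<\bar F/4\}$, which gives (i). The parent of each $Q'\in\mathcal C(Q)$ has mean greater than $\bar F/4$, which gives (ii). By the Cauchy–Schwarz inequality,

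$$\bar F\le\theta+\Big(1-\sum_jv_j\Big)^{1/2}\|F\|_{L^2(Q)},$$

so $\sum v_j\le1-c_1$ for a constant $c_1>0$.

If $Q'$ has side $2^{-j}$, $j\ge1$, then $t_{Q'}\le C2^{jd}$. Thus $t_{Q'}\ell_{Q'}^{-3s/2}\le2^{C_2j}$ for a constant $C_2$. When $4C_2\kappa<1$, Hölder's inequality gives

$$\sum\Psi(Q')\le\sum_jv_j2^{C_2\kappa j}\le(1-c_1)^{1-4C_2\kappa}\,C_1^{\,4C_2\kappa}.$$

This is at most $1$ for small $\kappa$. Finally, take $\eta$ small enough for both cases. $\square$

Iterating this subdivision gives the power saving.

**Lemma 4.** *Let $\varepsilon=\kappa/64$. If $Q_0$ has side $L$ and $0<h\le L$, then*

$$\frac1{|Q_0|}\int_{Q_0}|\nu_h|\le C(h/L)^\varepsilon(Lh)^{-s}t_{Q_0}.$$

**Proof.** Put

$$t_0=t_{Q_0},\qquad \lambda=(h/L)^{1/4},\qquad r=\lambda^{3/(4s)},\qquad B=|Q_0|(Lh)^{-s}t_0.$$

Note that $rL\ge h$. Let $Z=\{x\in Q_0:|u(x)|<\eta\lambda t_0\}$. By (12),

$$\int_{Q_0\setminus Z}|\nu_h|\le C\lambda B. \tag{13}$$

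Starting from $Q_0$, replace a cube $Q$ by $\mathcal C(Q)$ whenever both $t_Q>\lambda t_0$ and $\ell_Q\ge rL$. The process ends after finitely many rounds. By Lemma 3, the final cubes are disjoint, cover $Z$, and satisfy

$$t_Q\ge\eta\lambda t_0,\qquad \sum\Psi(Q)\le\Psi(Q_0).$$

The final cubes with $\ell_Q<rL$ therefore have total volume at most

$$\Big(\frac{r^{3s/2}}{\eta\lambda}\Big)^\kappa|Q_0|\le C\lambda^{\kappa/8}|Q_0|.$$

By the Cauchy–Schwarz inequality and (11) for $Q_0$, the integral of $|\nu_h|$ over their union is at most $C\lambda^{\kappa/16}B$.

Each remaining final cube has $\ell_Q\ge rL\ge h$ and $t_Q\le\lambda t_0$. Applying (11) to that cube gives

$$\int_Q|\nu_h|\le C|Q|(rLh)^{-s}\lambda t_0=C\lambda^{1/4}B\,|Q|/|Q_0|.$$

Adding these bounds to (13), we obtain $\int_{Q_0}|\nu_h|\le C\lambda^{\kappa/16}B$, as required. $\square$

We now choose $L$. From here on the constants $C$ may depend on $\phi$ in any way, while $\varepsilon$ stays as in Lemma 4.

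**Lemma 5.** *There is $L\asymp\Delta$ with $2\pi/L\in\mathbb N$ such that, for the partition of $[0,2\pi)^d$ into cubes $Q$ of side $L$,*

$$\|u\|_{L^1(\mathbb T^d)}+\sum_Q|Q|t_Q\le C\Delta^{2s}.$$

**Proof.** For any $L$ with $2\pi/L\in\mathbb N$, periodicity and the summability of $w$ give

$$\sum_Q|Q|t_Q\le C(\|u\|_1+M). \tag{14}$$

Choose $\gamma\in(0,1)$ with $\gamma<s-d/2$, and suppose that $\Delta\le L$. Every point is within distance $\Delta$ of a zero of $u$. Thus (10) and the embedding $H^s\subset C^\gamma$ imply

$$\sup_Q|u|\le C(\Delta/L)^\gamma t_Q. \tag{15}$$

By (14) and (15), there is a constant $R\ge1$ such that $\|u\|_1\le M$ whenever $L\ge R\Delta$.

If $R\Delta\le2\pi$, choose $L\in[R\Delta,2R\Delta]$ with $2\pi/L\in\mathbb N$. Then (14) and (15) give $u(a)\le CL^{-d}M$. Hence $M^2=L^{2s+d}u(a)\le CL^{2s}M$, so $M\le CL^{2s}$, and the claim follows.

If $R\Delta>2\pi$, take $L=2\pi$ and use (14) together with $\|u\|\le\phi(0)$. $\square$

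These lemmas yield the estimate on which Section 3 rests.

**Theorem 1.** *Let $\phi$ be of Sobolev type of order $s>d/2$. There are $\varepsilon\in(0,1/2)$ and $C$ such that, for every finite nonempty $X\subset\mathbb T^d$, every $n\ge1$ and every $T\in\mathcal T_n$,*

$$\|T-I_XT\|\le C\min\{(n\Delta)^{2s},(n\Delta)^{s-\varepsilon}\}\,\|T\|.$$

*For the Matérn activations with $d/2<s\le d$, the number $\varepsilon$ can be chosen to depend only on $d$.*

**Proof.** Fix $a\notin X$. By (6) with $\ell=1/n$, we have $\|q(D)T\|\le Cn^{2s}\|T\|$. Hence (4) and Lemma 5 give

$$|T(a)-I_XT(a)|=\Big|\int_{\mathbb T^d}u\,q(D)T\Big|\le C(n\Delta)^{2s}\|T\|.$$

This suffices when $nL<1$.

Suppose that $nL\ge1$, and put $h=1/n$. The Fourier transform of $\psi$ is positive for $|\xi|\le2$, so $\zeta/\hat\psi\in C_c^\infty$. Therefore $T=\psi_h*T^*$, where $T^*=(\zeta/\hat\psi)(hD)T$ satisfies $\|T^*\|\le C\|T\|$. By Lemmas 4 and 5,

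$$\Big|\int_{\mathbb T^d}T\,d\nu\Big|\le C\|T\|\,\|\nu_h\|_1\le C\|T\|\,(nL)^{-\varepsilon}(n/L)^s\Delta^{2s}\le C(n\Delta)^{s-\varepsilon}\|T\|.$$

The last assertion holds because the constants in (3) are uniform for the stated Matérn family. $\square$

## 3. Interpolation by FNNs outside the native space

Let $E_n(f)_p=\inf_{T\in\mathcal T_n}\|f-T\|_p$. For $\beta>0$, let $B_p^\beta$ consist of the continuous functions with

$$\|f\|_{\beta,p}=\|f\|_p+\sup_{n\ge1}n^\beta E_n(f)_p<\infty.$$

This is a standard norm for the Besov space $B^\beta_{p,\infty}$. We write $C^\beta$ for the Hölder space, or for the space of $\beta$ times continuously differentiable functions if $\beta$ is an integer. By Jackson's theorem, $C^\beta\subset B_\infty^\beta$.

**Theorem 2.** *Let $\phi$ and $\varepsilon$ be as in Theorem 1. Let $2<p\le\infty$, put $\vartheta=1-2/p$, and suppose that*

$$s-\varepsilon\vartheta<\beta<s+s\vartheta.$$

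*Then there is $C$ such that, for every finite nonempty $X\subset\mathbb T^d$ and every $f\in B_p^\beta$,*

$$\|f-I_Xf\|_p\le C\Delta^\beta\|f\|_{\beta,p}. \tag{16}$$

**Proof.** We use the following sampling inequality: if $s>d/2$ and $g\in H^s(\mathbb T^d)$ vanishes on $X$, then $\|g\|_2\le C\Delta^s\|g\|_{H^s}$. For small $\Delta$ it follows from [1], applied to a period cube. Otherwise it is trivial.

Since $I_X$ is an orthogonal projection in $\mathcal H_\phi$, this gives

$$\|T-I_XT\|_2\le C(n\Delta)^s\|T\|_2,\qquad T\in\mathcal T_n.$$

The operators $\zeta(D/n)$ are uniformly bounded on $L^2$ and $L^\infty$, have range in $\mathcal T_{2n}$, and reproduce $\mathcal T_n$. Apply the Riesz–Thorin theorem to $(\mathrm{id}-I_X)\zeta(D/n)$, using the last inequality and Theorem 1. We obtain

$$\|T-I_XT\|_p\le C\min\{(n\Delta)^{s+s\vartheta},(n\Delta)^{s-\varepsilon\vartheta}\}\,\|T\|_p,\qquad T\in\mathcal T_n.$$

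Taking differences of best approximations, write $f=\sum_{j\ge0}T_j$, where $T_j\in\mathcal T_{2^j}$ and $\|T_j\|_p\le C2^{-j\beta}\|f\|_{\beta,p}$. Since $\beta>s-\varepsilon\vartheta>d/p$, Nikolskii's inequality shows that the series converges uniformly. We may therefore apply $I_X$ term by term, and

$$\|f-I_Xf\|_p\le C\Delta^\beta\|f\|_{\beta,p}\sum_{j\ge0}\min\{(2^j\Delta)^{s+s\vartheta-\beta},(2^j\Delta)^{s-\varepsilon\vartheta-\beta}\}.$$

The first exponent is positive and the second is negative, so the sum is bounded independently of $\Delta$. $\square$

**Remark 1.** For $\beta<s$, the class $B_p^\beta$ is not contained in $\mathcal H_\phi$, as $\sum_j2^{-j\beta}\cos(2^jx\cdot e_1)$ shows. The order in (16) is best possible, because $\sin(nx\cdot e_1)$ vanishes on a grid with $\Delta\asymp1/n$.

## 4. Divergence of interpolation by FNNs

We say that *interpolation diverges on* a space $\mathcal B$ if there are $f\in\mathcal B$ and a dense sequence of distinct sites whose initial segments $X_N$ satisfy $\sup_N\|I_{X_N}f\|_1=\infty$.

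**Lemma 6.** *Let $\mathcal B$ be a Banach space continuously embedded in $C(\mathbb T^d)$. Suppose that, for every finite set $Y$, the norms $\|I_X\|_{\mathcal B\to L^1}$ are unbounded over the finite sets $X\supset Y$. Then interpolation diverges on $\mathcal B$.*

**Proof.** Fix a dense sequence $(y_j)$. Starting with $Z_0=\emptyset$, choose finite sets $Z_j\supset Z_{j-1}\cup\{y_j\}$ with $\|I_{Z_j}\|_{\mathcal B\to L^1}\ge j$. Enumerate their union so that each $Z_j$ is an initial segment, and apply the uniform boundedness principle. $\square$

Both constructions below also use the elementary bound

$$|\langle g,T\rangle_\phi|\le C_T\|g\|_1,\qquad g\in\mathcal H_\phi, \tag{17}$$

where $T$ is a trigonometric polynomial and $C_T=\sum|\hat T_k|/\hat\phi_k$.

The first construction places sites on a slightly corrugated hyperplane. It is a discrete counterpart of an effect known for higher order elliptic problems with oscillating boundaries (see [2]).

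**Theorem 3.** *Let $d\ge2$, and let $\phi$ be admissible with $\sum_{j\in\mathbb Z}j^2\hat\phi_{je_1}<\infty$. Let $\varphi$ be admissible with $\hat\varphi_k/\hat\phi_k\to\infty$ as $|k|\to\infty$. Then interpolation with the activation $\phi$ diverges on $\mathcal H_\varphi$.*

**Proof.** Let $Y$ be finite, and let $\tau_1,\dots,\tau_r$ be the distinct first coordinates of its points. Choose a further value $\tau_0$. Let $T$ be a real trigonometric polynomial in the first coordinate that vanishes at $\tau_0,\dots,\tau_r$ and has $T'(\tau_0)=1$. Fix $t_*>0$ such that $T(\tau_0+t)\ge t/2$ for $0\le t\le t_*$.

For $n\in\mathbb N$ and $0\le t\le t_*$, put

$$\Gamma_n=\{0\}\times\tfrac{2\pi}{n}\mathbb Z^{d-1},\qquad X(t)=\Big(Y\cup\big\{\tau_0e_1,\ (\tau_0+t)e_1+\tfrac\pi ne_2\big\}\Big)+\Gamma_n.$$

No sites collide as $t$ varies. Hence $v_t=I_{X(t)}T$ depends continuously on $t$ in $\mathcal H_\phi$, and $v_0=0$.

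Write $v_t=\bar v_t+\tilde v_t$, where the bar denotes the mean over the last $d-1$ variables. This decomposition is orthogonal. Since $v_t$ is $\Gamma_n$-invariant, $\tilde v_t$ contains only frequencies $|k|\ge n$. Define

$$\delta_n=\Big(\sum_{|k|\ge n}\hat\phi_k\Big)^{1/2},\qquad \Lambda=\Big(\sum_jj^2\hat\phi_{je_1}\Big)^{1/2},\qquad c_0=\frac1{4\Lambda}.$$

Then $\|\tilde v_t\|\le\delta_n\|v_t\|_\phi$ and $\|\bar v_t'\|\le\Lambda\|v_t\|_\phi$. Comparing the values of $v_t$ on the layers with first coordinates $\tau_0$ and $\tau_0+t$ gives

$$t/2\le(\Lambda t+2\delta_n)\|v_t\|_\phi.$$

For large $n$ we may take $t=2\delta_n/\Lambda$, and then $\|v_t\|_\phi\ge c_0$. By continuity, some $t>0$ has $\|v_t\|_\phi=c_0$. Fix it, and write $v=v_t$ and $X=X(t)$.

Let $b$ be the sum of the coefficients of the network $v$ on the moving layer. Since $T$ vanishes at all other sites,

$$c_0^2=\langle v,T\rangle_\phi=b\,T(\tau_0+t),$$

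so $|b|t\le2c_0^2$. Averaging the network gives

$$\bar v=b\big(\bar\phi(\cdot-\tau_0-t)-\bar\phi(\cdot-\tau_0)\big)+g,$$

where $g$ belongs to the fixed space $\mathcal F=\operatorname{span}\{\bar\phi(\cdot-\tau_l):0\le l\le r\}$. The first term has norm at most $|b|t\Lambda\le c_0/2$. This bounds the component of $\bar v$ orthogonal to $\mathcal F$.

The component in $\mathcal F$ is determined by the values $\bar v(\tau_l)$. These are $O(\delta_n)$, because $v$ vanishes at a site on each fixed layer. Hence $\|\bar v\|_\phi\le c_0/2+o(1)$, and so $\|\tilde v\|_\phi\ge c_0/2$ for large $n$. By (17),

$$c_0^2/4\le\langle\tilde v,I_XT\rangle_\phi=\langle I_X\tilde v,T\rangle_\phi\le C_T\|I_X\tilde v\|_1.$$

On the other hand, $\|\tilde v\|_\varphi^2\le c_0^2\sup_{|k|\ge n}\hat\phi_k/\hat\varphi_k\to0$. Lemma 6 now applies. $\square$

**Corollary 1.** *Let $d\ge2$, let $\phi$ be of Sobolev type of order $s>\max\{d/2,3/2\}$, and let $1\le p\le\infty$. The following are equivalent:*

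(i) *$p>2$;*

(ii) *for some $\beta\in(0,s)$, estimate (16) holds for all $X$ and all $f\in B_p^\beta$;*

(iii) *for some $\beta\in(0,s)$, the interpolants of every $f\in B_p^\beta$ converge to $f$ in $L^1$ along every dense sequence of sites.*

**Proof.** Theorem 2 shows that (i) implies (ii), and clearly (ii) implies (iii). Since $s>3/2$, Theorem 3 applies with $\hat\varphi_k=\hat\phi_k\log(2+|k|)$. It gives a continuous function with unbounded interpolants that lies in $H^\beta$ for every $\beta<s$. This function lies in $B_p^\beta$ for all $p\le2$ and $0<\beta<s$. Thus (iii) implies (i). $\square$

**Remark 2.** Under the assumptions of Corollary 1, take $Y$ in the proof of Theorem 3 to be a fixed uniform grid, and let $n$ run through the multiples of its number of points per side. Then $\Delta\asymp1$ and $\rho\asymp n$. For $d/2<\beta<s$ and large $n$, we have $\|\tilde v\|_{H^\beta}\le Cn^{\beta-s}$ and $\|\tilde v-I_X\tilde v\|_2\ge c$. Hence, on the torus, the factor $\rho^{s-\beta}$ in (2) cannot be replaced by $o(\rho^{s-\beta})$.

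The second construction applies to every admissible activation. It uses the classical smoothing property of the Radon transform (see [15]) for functions with values in $\mathcal H_\phi$.

**Theorem 4.** *Let $\phi$ be admissible, and let $\gamma\ge0$ satisfy $\sum\langle k\rangle^\gamma\hat\phi_k<\infty$. If $\beta\ge0$ and*

$$\beta+\lfloor\beta\rfloor\le d-2+\gamma,$$

*then interpolation diverges on $C^\beta(\mathbb T^d)$.*

**Proof.** Put $m=\lfloor\beta\rfloor+1$ and $\sigma=d-1+\gamma$. Then $\beta<m$ and $\beta\le\sigma-m$.

Given a finite set $Y$, choose a real trigonometric polynomial $P$ that vanishes on $Y$ and is positive at some point $x^*$. Let $z(x)\in\mathbb R^d$ have the coordinates $\sin((x-x^*)\cdot e_i)$. Near $x^*$ this map has a smooth inverse $x(z)$, defined for $|z|<2r$ with $r$ small, and $P(x(z))>0$ there.

Choose a smooth radial function $\chi_0\ge0$, supported in $|z|\le r$ and positive for $|z|<r$. Define

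$$\Phi(z)=\frac{\chi_0(z)}{P(x(z))}\,\phi(\cdot-x(z))\in\mathcal H_\phi,\qquad \mathcal R(\theta,\tau)=\int_{z\cdot\theta=\tau}\Phi(z)\,dS(z),\quad|\theta|=1.$$

In the orthonormal Fourier basis of $\mathcal H_\phi$, the $k$th coordinate of $\Phi$ is $\hat\phi_k^{1/2}\chi_0(z)e^{-ik\cdot x(z)}/P(x(z))$. Its norm in $H^{\gamma/2}(\mathbb R^d)$ is at most $C\hat\phi_k^{1/2}\langle k\rangle^{\gamma/2}$. Therefore

$$\int\langle\xi\rangle^\gamma\|\hat\Phi(\xi)\|_\phi^2\,d\xi<\infty. \tag{18}$$

For small $t>0$, let

$$W=W(\theta,\tau)=\sum_{j=0}^m(-1)^{m-j}\binom mj\mathcal R(\theta,\tau+jt).$$

The Fourier transform of $\mathcal R(\theta,\cdot)$ is the restriction of $\hat\Phi$ to the line $\mathbb R\theta$. Plancherel's theorem and polar coordinates give

$$\iint\|W\|_\phi^2\,d\tau\,d\theta\le C\int\min\{1,t|\xi|\}^{2m}|\xi|^{1-d}\|\hat\Phi(\xi)\|_\phi^2\,d\xi=:J(t).$$

The region $|\xi|\le1$ contributes $O(t^{2m})$. On the remaining region we use (18), together with dominated convergence when $2m>\sigma$. This gives

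$$J(t)=O(t^{2m})\ \text{ if }2m\le\sigma,\qquad J(t)=o(t^\sigma)\ \text{ if }2m>\sigma. \tag{19}$$

For each $t$, choose $\theta$ and $|\tau|\le r/4$ with $\|W\|_\phi^2\le CJ(t)$.

Consider $T(x)=P(x)(\theta\cdot z(x)-\tau)^m$. These trigonometric polynomials have bounded degree and bounded coefficients, so the constant in (17) is uniform in $t$. The function $H(\tau)=\int_{z\cdot\theta=\tau}\chi_0\,dS$ is continuous, independent of $\theta$, and positive for $|\tau|<r$. Hence

$$\langle W,T\rangle_\phi=t^m\sum_{j=0}^m(-1)^{m-j}\binom mjj^mH(\tau+jt)=t^m\big(m!\,H(\tau)+o(1)\big)\ge ct^m.$$

Replace the integrals defining $W$ by sufficiently fine Riemann sums. We obtain a network $W'$ with $\|W'\|_\phi^2\le CJ(t)$ and $\langle W',T\rangle_\phi\ge ct^m$. Its centers form a finite set $Z$ on which $0\le\theta\cdot z(x)-\tau\le mt$.

Put $X=Y\cup Z$. Since $\langle W',T\rangle_\phi=\langle W',I_XT\rangle_\phi$, the Cauchy–Schwarz inequality and (17) give

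$$\frac{ct^{2m}}{J(t)}\le\|I_XT\|_\phi^2=\langle I_XT,T\rangle_\phi\le C\|I_XT\|_1.$$

Finally, fix $\omega\in C_c^\infty(\mathbb R)$ with $\omega(y)=y^m$ on $[0,m]$, and set

$$g(x)=t^mP(x)\,\omega\big((\theta\cdot z(x)-\tau)/t\big).$$

Then $g=T$ on $X$ and $\|g\|_{C^\beta}\le Ct^{m-\beta}$. Consequently

$$\|I_X\|_{C^\beta\to L^1}\ge c\,t^{m+\beta}/J(t).$$

In both cases of (19), this tends to infinity as $t\to0$. Lemma 6 gives the result. $\square$

**Remark 3.** For an activation of Sobolev type of order $s$, every $\gamma\in[0,2s-d)$ is allowed. Interpolation therefore diverges on $C^\beta$ whenever $\beta\ge0$ and $\beta+\lfloor\beta\rfloor<2s-2$, in particular for $0\le\beta<s-1$. Together with Theorem 2, this places the critical Hölder exponent in $[s-1,s)$. We have not determined its value.

Our last result allows the activation to be chosen freely.

**Corollary 2.** (i) *For every $d$ there are $\beta\in(0,d/2)$ and a Matérn activation such that $\|f-I_Xf\|\le C\Delta^\beta\|f\|_{C^\beta}$ for all finite nonempty $X$ and all $f\in C^\beta(\mathbb T^d)$.*

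(ii) *If $k\ge0$ is an integer with $2k\le d-2$, then interpolation diverges on $C^k(\mathbb T^d)$ for every admissible activation.*

*In particular, for even $d$, some admissible activation gives uniform convergence for all $f\in C^k(\mathbb T^d)$ along all dense sequences of sites if and only if $k\ge d/2$.*

**Proof.** Take $\varepsilon=\varepsilon(d)$ from Theorem 1. Part (i) is Theorem 2 with $p=\infty$, $s=d/2+\varepsilon/2$ and $\beta=d/2-\varepsilon/4$. Part (ii) is Theorem 4 with $\gamma=0$. $\square$

**Remark 4.** The positive statement at $k=d/2$ lies outside every admissible native space. If $C^{d/2}\subset\mathcal H_\phi$, the closed graph theorem, tested on exponentials, would give $\hat\phi_j\ge c\langle j\rangle^{-d}$ for all $j\in\mathbb Z^d$, which contradicts summability. For odd $d\ge3$, Corollary 2 settles every integer $k$ except $k=(d-1)/2$, which we leave open.
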